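\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\renewcommand{\paragraph}[1]{\vspace{0.15cm}\noindent{\bf #1}}
\newcommand{\Ns}{\mathcal N_{\mathsf{sync}}}
\newcommand{\Na}{\mathcal N_{\mathsf{async}}}
\newcommand{\M}{\mathcal M}
\newcommand{\lev}{\mathrm{lev}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\half}{\mathsf{half}}
\newcommand{\eval}{\mathsf{eval}}
\newcommand{\all}{\mathsf{all}}
\newcommand{\shw}{\mathsf{show}}
\newcommand{\full}{\mathsf{full}}
\newcommand{\out}{\mathsf{out}}
\newcommand{\wit}{\mathsf{wit}}
\newcommand{\alarm}{\mathsf{alarm}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Pause}{\mathsf{Pause}}
\newcommand{\Move}{\mathsf{Move}}
\newcommand{\Chk}{\mathsf{Check}}

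\title{Keeping in Step without Knowing the Delay:\\ Noisy Synchronizers for Neural Networks with Fixed Latencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study neural networks in which every edge has an unknown latency that is fixed over time, and self-loops have latency one. Hitron and Parter simulate any synchronous network of $n$ neurons in this model with $O(n+L\log L)$ neurons, where $L$ is a known bound on the latencies. They prove that $\Omega(\log L)$ neurons are needed, and ask to close the gap.

We first show that the worst-case answer for deterministic synchronizers is $\Theta(n+L)$. The lower bound survives even if the simulation only has to become correct eventually.

Our main result is that for eventual simulation, noise removes the dependence on $L$ altogether. For every deterministic network of $n$ neurons we construct a \emph{single} network, with $O(n)$ threshold gates and $O(1)$ randomly spiking neurons, that works for \emph{all} latency functions. From any initial condition, with probability one, it eventually simulates the given network from some state and never errs again. A simulated round takes $O(L)$ rounds in expectation, where $L$ is the largest latency that actually occurs. The expected total downtime is $2^{O(L)}$, and is polynomial in $L$ if the noise rate is tuned to $\Theta(1/L)$. No deterministic network of any size achieves eventual simulation for all latency functions, already for one synchronous network of constant size.
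\end{abstract}

\section{Introduction}

Spikes need different amounts of time to cross different synapses. Algorithms for spiking neural networks, on the other hand, are usually designed for a model in which every spike arrives after one round. A \emph{synchronizer} \cite{AP90} bridges the two settings. It turns a synchronous network $\Ns$ into a network $\Na$ that imitates every round of $\Ns$ by a longer \emph{phase}.

Hitron and Parter \cite{HP19} built a neural synchronizer out of their compressed timers. We use their model throughout: the latencies are chosen by an adversary, they do not change over time, and self-loops have latency one. Given a bound $L$ on the latencies, their synchronizer has $O(n+L\log L)$ neurons and phases of $O(L^4)$ rounds. They also prove an $\Omega(\log L)$ size bound for deterministic networks, and leave the gap as an open problem.

They single out the need to know $L$ as a basic difference between neurons and processors. A processor can store messages and wait for acknowledgments. A threshold gate cannot tell a silent neighbor from a slow one. This leads to the question of this paper.

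\begin{center}
\fbox{\parbox{0.88\textwidth}{Can one finite neural network carry out a given synchronous computation under every latency function, with no bound on the latencies?}}
\end{center}

\subsection{Synchronizing with and without a Latency Bound}

We distinguish two guarantees, defined formally in Section~\ref{sec:prelim}. An \emph{exact} simulation follows $\Ns$ from its first round. An \emph{eventual} simulation may behave arbitrarily for a finite time, and then follows $\Ns$ forever from some state. In both cases $\Ns$ is deterministic and its input is constant. We begin by closing the gap of \cite{HP19}.

\begin{theorem}[Deterministic Synchronizers]\label{thm:det}
Consider deterministic networks that must work for every latency function bounded by $L$.
\begin{enumerate}
\item Every $\Ns$ with $n$ neurons has an exact simulation with $O(n+L)$ neurons and phases of $O(L^2)$ rounds.
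\item Each of the following tasks requires $\Omega(L)$ neurons:
(a) exact simulation of a NOT gate;
(b) eventual simulation of a certain network of $O(\log L)$ neurons, even if the designer chooses the initial spikes;
(c) eventual simulation of a certain network of constant size, independent of $L$, from the silent start.
\end{enumerate}
\end{theorem}

The reason for the lower bound is that compressed counting breaks down under unknown latencies. In a network of $N$ neurons, latencies of at most $2N+4$ can force every neuron either to die out or to fire at least once in every $2N+4$ rounds.

\paragraph{Does Noise Help in Synchronization?}
By part (2c), the answer to our question is negative for deterministic networks, regardless of their size and of the warm-up that we allow. Our main result is that constantly many noisy neurons change the answer. A \emph{coin of rate $p$} is a spiking neuron with no incoming edges, which fires in every round independently with probability $p$.

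\begin{theorem}[Latency-Oblivious Synchronizer]\label{thm:main}
For every deterministic $\Ns$ with $n$ neurons and every $p\in(0,1/2]$ there is a network $\Na$, with $O(n)$ threshold gates and $O(1)$ coins of rate $p$, that has the following property. Fix any constant input, any initial history and any latency function, and let $L$ be the largest latency. Then the execution is divided, by stopping times, into alternating stretches of \emph{downtime} and \emph{epochs}, such that:
\begin{enumerate}
\item In every epoch $\Na$ simulates $\Ns$ from some state. With probability one there are finitely many epochs, and the last one is infinite.
\item Given the past, every phase ends within $O(L+1/p)$ rounds in expectation.
\item The expected total downtime is at most $L\cdot p^{-O(1)}\cdot 2^{O(pL)}$ rounds.
\end{enumerate}
All hidden constants are absolute.
\end{theorem}

For $p=1/2$, nothing in the network depends on $L$, and yet its phases adapt to length $O(L)$. In units of the longest latency this is a constant time overhead, compared with $O(L^3)$ in \cite{HP19}. An estimate of $L$ can be used to set $p=\Theta(1/L)$, which makes the downtime polynomial in $L$. A wrong estimate costs time but not correctness. The initial history is arbitrary, including the spikes in transit, so the network is self-stabilizing \cite{Dij74}.

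The guarantee has limits. The state from which an epoch starts is not prescribed. We bound the total downtime, but not the round in which the last epoch begins. The constants are large. We do not know whether polynomial downtime is possible without an estimate of $L$.

\paragraph{The Main Ideas.}
The network measures time with its own slow edges. We take constantly many copies of a clocked network. One copy computes, while the others are rewired into delay lines that pace its clock. If the fastest copy is the one that computes, then the clock is slow enough. The difficulty is to recognize a valid choice, because a circuit that compares latencies has unknown latencies of its own. We solve this by placing the comparators on the clock ring itself. Every stage of the ring is traversed twice per cycle. On one traversal it is raced against a set of edges, and on the other it provides the pause that those edges need. A lost race raises an alarm, and alarms redraw the roles of the copies at random.

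\paragraph{Additional Related Work.}
The closest later work is by Hitron, Parter and Perri \cite{HPP20}, who let the latencies vary over time. They give a synchronizer whose overheads are polynomial in $L$ and in the largest in-degree, and they prove size and time lower bounds for a NOT gate. Part (2a) of Theorem~\ref{thm:det} is a fixed-latency counterpart of their size bound. Parts (2b) and (2c) concern eventual correctness, for which a NOT gate is trivial. Our upper bounds rely on fixed latencies, and we make no claim about their model.

Circuits that work for all wire delays are called delay-insensitive. They are known to be very limited \cite{Mar90,MM17}. Those results let the delays vary between transitions and demand correct behavior from the start, so they do not apply to Theorem~\ref{thm:main}. Our adversary is similar in spirit to the one behind Unger's essential hazards \cite{Ung59}. From circuit design we borrow Muller's C-element and the use of matched delay lines (see \cite{Sut89}), as well as the idea of adapting to detected timing errors \cite{Ern03}. For processors connected by unbounded channels, deterministic self-stabilizing token passing needs unbounded resources \cite{DIM97}, while random sequence numbers allow headers of fixed size \cite{AB93}. There, every processor is already a reliable sequential machine. Obtaining one such machine is our whole problem.

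\subsection{Preliminaries}\label{sec:prelim}

\paragraph{Networks.}
A network has weights $w(u,v)$ and thresholds $b(v)\ge0$. Every neuron is excitatory or inhibitory, meaning that all its outgoing weights have one sign. Input neurons have no incoming edges, and keep a fixed value from round $0$ on. A \emph{latency function} $\ell$ assigns a positive integer to every edge, with $\ell(v,v)=1$. We write $v^\tau=1$ if $v$ fires in round $\tau$. For a threshold gate $v$ and $\tau\ge1$,
\[
v^\tau=1\iff \sum_u w(u,v)\,u^{\tau-\ell(u,v)}\ge b(v).
\]
We say that $v$ \emph{sees} the value $u^{\tau-\ell(u,v)}$ in round $\tau$. The synchronous setting is $\ell\equiv1$. A coin of rate $p$ is a sigmoidal neuron of \cite{HP19} with threshold $\ln((1-p)/p)$.

The \emph{history} consists of the values in rounds $\tau\le0$. In a \emph{designed start}, nothing fires before round $0$, and the designer fixes the non-input neurons that fire in round $0$. In the \emph{silent start} none of them does.

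\begin{definition}[Simulation]
Let $\Na$ contain the neurons of $\Ns$. An execution of $\Na$ \emph{simulates} $\Ns$ from round $t_1$ if there are rounds $t_1<t_2<\cdots$, offsets $0\le o_v\le 3L$, and consecutive states $\sigma_1,\sigma_2,\dots$ of $\Ns$ on the given input, such that each non-input neuron $v$ of $\Ns$ fires during $[t_i+o_v,t_{i+1}+o_v)$ iff it fires in $\sigma_i$. The interval $[t_i,t_{i+1})$ is the $i$th \emph{phase}. In an \emph{eventual} simulation, $t_1$ and $\sigma_1$ are arbitrary. An \emph{exact} simulation has a designed start, $t_1=1$, zero offsets, and $\sigma_1$ equal to the state of $\Ns$ in round $1$.
\end{definition}

This is the similar execution of \cite{HP19}, except that phases may differ in length. The offsets correspond there to the latencies from the pulse generator. A finite epoch in Theorem~\ref{thm:main} is an initial part of a simulation, whose last phase is cut short.

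\paragraph{Signed Networks.}
In a \emph{signed} network, a neuron may have outgoing weights of both signs and a negative threshold. Self-loops are nonnegative. It is enough to construct signed networks.

\begin{observation}\label{obs:signed}
A signed network with $N$ neurons is implemented by a network with at most $2N+1$ neurons. Under latencies bounded by $L$, from round $L+1$ on, the latter evolves as the signed network does under some latencies bounded by $2L$. For a designed start and nonnegative thresholds this holds from round $1$.
\end{observation}
\begin{proof}
Make every neuron excitatory, and route its negative edges through an inhibitory relay. Replace negative thresholds by edges from a neuron that always fires.
\end{proof}

\paragraph{C-Gates.}
A \emph{literal} is a neuron or its negation. The \emph{C-gate} of $m$ literals turns on when it sees all of them true, turns off when it sees all of them false, and otherwise keeps its value. It is a threshold gate with weights $\pm1$ and a self-loop of weight $m-1$.

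A \emph{lazy} C-gate has two more literals, $\xi$ and $\neg\xi'$, where $\xi,\xi'$ relay two private coins. It is frozen while it sees no coin spike. Once its other literals call for a flip, it flips with probability $p(1-p)\ge p/2$ in every round.

\section{Deterministic Synchronizers}

\paragraph{Lower Bound (Pf.\ of Thm.~\ref{thm:det}(2)).}
The adversary makes all excitation arrive together, and all inhibition arrive half a period later.

\begin{lemma}[Unison]\label{lem:unison}
Fix a deterministic network with $N$ neurons, an input and a designed start. There is a latency function bounded by $2N+4$ under which every neuron that fires infinitely often fires at least once in any $2N+4$ consecutive positive rounds. For the silent start, the rounds in which such a neuron fires have lower density greater than $1/4$.
\end{lemma}
\begin{proof}
The neurons that fire in round $0$ have level $0$. A non-input neuron with no smaller level has level $i\ge1$ if its positive weights from levels below $i$ sum to at least its threshold. All levels are at most $N$. By induction on $\tau$, under any latencies, a neuron that fires in round $\tau$ has level at most $\tau$. Neurons without a level never fire, and we ignore them.

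Let $H\in\{N+1,N+2\}$ be odd. For an edge $(u,v)$ with $u\ne v$, put $\Delta(u,v)=H$ if it is inhibitory. If it is excitatory, put $\Delta(u,v)=0$ when $\lev(u)<\lev(v)$, and $\Delta(u,v)=2H$ otherwise. Set
\[
\ell(u,v)=\lev(v)-\lev(u)+\Delta(u,v)\in[1,2H].
\]
Write $v(s)=v^{\lev(v)+s}$ and $I_v(s)=\sum_{u\ne v}w(u,v)\,u(s-\Delta(u,v))$. The firing rule becomes $I_v(s)+w(v,v)\,v(s-1)\ge b(v)$. We have $v(s)=0$ for $s<0$, and so $v(0)=1$ by induction on the level. The two steps below are trivial for input neurons.

\emph{Step 1: $v(s)\ge v(s-1)$ for even $s$, and $v(s)\le v(s-1)$ for odd $s$.}
This is clear for $s\le1$. We continue by induction on $s$, and for fixed $s$ on the level. Let $s\ge2$ be even. Since $\Delta$ is even on excitatory edges and odd on inhibitory ones, $I_v(s)\ge I_v(s-1)$. If $v(s-1)=1$ then also $v(s-2)=1$. The self-loop then contributes equally at $s-1$ and at $s$, and hence $v(s)=1$. The odd case is symmetric.

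\emph{Step 2.} Call $s$ a \emph{peak} of $v$ if $v(s)\ge v(s')$ for all $s'\ge s$, and a \emph{trough} if $v(s)\le v(s')$ for all $s'\ge s$. Let $s_0\in[0,H)$ be even, with $v(s_0)=1$ for all $v$. We claim that for $j\ge-1$, the time $s=s_0+jH$ is a peak of every neuron if $j$ is even, and a trough of every neuron if $j$ is odd.

This is clear for $j=-1,0$. We use induction on $j$ and then on the level. For even $j$, the sum $I_v(s)$ reads excitatory neurons at peaks and inhibitory neurons at troughs. Thus $I_v(s)\ge I_v(s')$ for all $s'\ge s$. If $v(s)=0$, then $v(s-1)=0$ by Step~1, so $I_v(s)<b(v)$ and $v$ never fires again. For odd $j$ we get $I_v(s)\le I_v(s')$ in the same way. If $v(s)=1$, then $v(s-1)=1$, so $I_v(s)+w(v,v)\ge b(v)$ and $v$ fires forever. This proves the claim.

A neuron that fires infinitely often fires at all its peaks. Taking $s_0=0$ gives the first assertion. For the silent start, level $0$ contains only inputs, and every even $s_0\in[0,H)$ qualifies. Indeed, by induction on the level, $I_v(s_0)=I_v(0)\ge b(v)$. So $v(s_0)=1$ if $v(s_0-1)=0$, and Step~1 gives the same conclusion otherwise. The lower density is therefore at least $(H+1)/(4H)$.
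\end{proof}

Now suppose that a network with $2N+4<L$ solves one of the three tasks.

(a) On input $0$ the output fires infinitely often. Under the latencies of Lemma~\ref{lem:unison} it therefore fires in a round of $[1,2N+4]$. Change the latency of all edges leaving the input to $L$. The same spike then occurs on input $1$, a contradiction.

(b) We use the counting layers of \cite{HP19}. An inhibitory neuron with threshold $0$ and a negative self-loop fires every second round, and so does its excitatory negation $y_0$. For $i=1,\dots,k$, let $a_i$ fire when $y_{i-1}+a_i-d_i\ge1$. Let both $y_i$ and the inhibitor $d_i$ fire when $y_{i-1}+a_i\ge2$. Once $y_{i-1}$ emits single spikes with a period of at least two, the value of $a_i$ at these spikes alternates, and $y_i$ answers every second one. Hence from any state, $y_k$ eventually fires exactly once in every $2^{k+1}$ rounds. Take $k=\lceil\log_2L\rceil$. In a simulation, $y_k$ fires infinitely often but has silent stretches of at least $L$ phases. This contradicts Lemma~\ref{lem:unison}.

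(c) Take $k=1$ and append a chain of three relays to $y_1$. These four neurons eventually take turns. In a simulation their firing rounds, shifted by the offsets, are eventually disjoint. So they cannot all have lower density above $1/4$. \qed

\paragraph{A Matching Upper Bound (Pf.\ of Thm.~\ref{thm:det}(1)).}
We describe a signed network, and apply Observation~\ref{obs:signed} with $2L$ in place of $L$. One spike circulates on a cycle of $12L$ relays. Let $g_1,\dots,g_4$ be equally spaced on the cycle, so that they fire in turn, between $3L$ and $3L^2$ rounds apart. Every non-input neuron $v$ gets two latches $v',v''$. For an input $u$ let $u''=u$. With $R$ large, the firing conditions are
\[
v:\ \sum_u w(u,v)u''+Rg_1\ge b(v)+R,\qquad
v':\ v+v'-2g_4\ge1,\qquad
v'':\ v'+g_3+2v''-4g_2\ge2 .
\]
Initially the spike is at $g_4$, and the latches $v''$ hold the initial state of $\Ns$. The spike of $g_1$ makes each $v$ compute its next value, which is stored in $v'$. Then $g_2$ clears $v''$, $g_3$ copies $v'$ to $v''$, and $g_4$ clears $v'$. The effects of each step travel over at most three edges, so they are complete before the next step acts. The second and later spikes of $g_1$ start new phases. \qed

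\section{A Network that Tests Its Own Timing}\label{sec:machine}

We construct a signed network $\M$ with $O(n)$ neurons, which is paced by $O(1)$ external delay lines. It raises no alarm if the lines are slow enough. Whatever their delays are, either it simulates $\Ns$, or it can quickly be led to an alarm.

A \emph{delay line} from $c$ to $r$ with delay $D$ has two properties. If $c$ has not changed for $D$ rounds, then the line is settled and $r=c$. If the line is settled, and $c$ flips and then stays fixed, then $r$ flips exactly $D$ rounds later. In this section all latencies are at most $L$ and all line delays are at most $41L$. Inputs and coins enter $\M$ through relays. The edges into these relays are not considered part of $\M$.

\subsection{Description of the Modules}

\paragraph{The Data Layers.}
We may assume that $\Ns$ has integer weights and thresholds. (Lower the thresholds slightly, perturb to rationals of the same signs, and scale.) There are three layers $V_0,V_1,V_2$, indexed modulo $3$. Each contains a copy of every non-input neuron of $\Ns$, and $V_0$ also contains copies of the inputs. The \emph{data edges} from $V_0$ to $V_1$ are the edges of $\Ns$. Those from $V_1$ to $V_2$ and from $V_2$ to $V_0$ have weight one, and join copies of the same neuron. Let $V_0^-$ consist of the copies of inhibitory neurons in $V_0$, let $V_1^-=V_2^-=\emptyset$, and let $V_j^+=V_j\setminus V_j^-$. The nonempty sets $V_j^\pm$ are the \emph{groups}.

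An edge is \emph{active} if it is positive and its head sees $1$, or negative and its head sees $0$. Let $W_v$ be the total absolute weight of the data edges into $v$, and let $S_v$ be that of the active ones. The value that $v$ should compute is $[S_v\ge\theta_v]$ for some $0\le\theta_v\le W_v+1$. This is the next state of $\Ns$ for $V_1$, and a copy of the previous layer for $V_2$ and $V_0$. For the copy of an input, let $S_v$ be the value seen on its relay, $W_v=0$ and $\theta_v=1$. Put $B=2+\max_vW_v$.

There are $O(1)$ \emph{control} neurons: $\zero_U,\half_U,\half'_U$ for every group $U$, $\eval_j$ and $\all_j$ for every layer, and $\shw$. A neuron $v\in U\subseteq V_j$ fires iff the values that it sees satisfy
\begin{equation}\label{eq:data}
S_v+4B\,v+2B(\half_U+\half'_U)+(4B-\theta_v)\,\eval_j+(4B-W_v)\,\all_j-20B\,\zero_U\ \ge\ 4B .
\end{equation}
With no control on, $v$ keeps its value. The control $\zero_U$ silences $v$ regardless of the others. A silent $v$ is turned on by $\eval_j$ alone iff $S_v\ge\theta_v$, and by $\all_j$ alone iff all its data edges are active. One half alone does not turn it on. Two halves do, and so does one half together with $\eval_j$. For a union $X$ of groups, let $Z(X)$ be the set of their $\zero$ controls, and let $O(X)$ be the set of all their halves.

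Finally, $\full_j$ is the C-gate of $V_j$. For every non-input neuron $v$ of $\Ns$, the neuron $\out_v$ is the AND of $\shw$ and the copy of $v$ in $V_1$.

\paragraph{The Script.}
The controls follow a cyclic sequence of \emph{events}. An event switches some controls on or off, or is \emph{blank}. The block $\Test_j$ has nine events, which take the set of controls that are on through the following sequences:
\begin{align*}
&\emptyset\to Z(V_j)\xrightarrow{*}O(V_j)\to\emptyset,\\
&\emptyset\to Z(V_j)\xrightarrow{*}\{\eval_j\}\cup\{\half_U:U\subseteq V_j\}\to\emptyset,\\
&\emptyset\to Z(V_j)\cup Z(V_{j-1}^+)\cup O(V_{j-1}^-)\xrightarrow{*}\{\all_j\}\cup O(V_{j-1}^+)\cup Z(V_{j-1}^-)\to\emptyset .
\end{align*}
The first starred event \emph{measures} the edges into $V_j$ from $Z(V_j)\cup O(V_j)$. The second measures those from $\eval_j$. The third measures those from $\all_j$ and from $V_{j-1}$. So every control edge and data edge into $V_j$ is measured. From \eqref{eq:data} we get:

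\begin{observation}\label{obs:measure}
Suppose that the controls and the layers have settled before a starred event of $\Test_j$. Then $V_j$ and $\full_j$ are silent before the event, and they all fire once it has taken effect. Moreover, $\full_j$ does not fire until a change made after the event has crossed each measured edge.
\end{observation}

The block $\Test_1$ continues with a \emph{bracket} of six events $e_1,\dots,e_6$:
\[
O(V_1)\text{ on},\quad \zero_{V_1}\text{ on},\quad \shw\text{ on},\quad \shw\text{ off},\quad \zero_{V_1}\text{ off},\quad O(V_1)\text{ off}.
\]
Its role is to test the neurons $\out_v$ without making them fire.

Let $\Pause_j$ consist of as many blank events as $\Test_j$ has events. Write $\langle X\rangle$ for the two events that switch $X$ on and then off. Define
\[
\Move_j=\Pause_j\ \langle Z(V_j)\rangle\ \Pause_j\ \langle\eval_j\rangle\ \Pause_j ,
\]
except that $\Move_1$ continues with $\Pause_1\,\langle\shw\rangle\,\Pause_1$. The block $\Chk_j$ is obtained from $\Move_j$ by blanking its non-blank events and replacing each $\Pause_j$ by $\Test_j$. The script is
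\[
\Move_1\ \ \Chk_0\ \ \Move_2\ \ \Chk_1\ \ \Move_0\ \ \Chk_2 .
\]
It has $2K$ events, for an absolute constant $K$. We use two of its properties. First, of two \emph{opposite} events, at distance $K$, exactly one is blank, and every $\Pause_j$ is opposite a $\Test_j$. Second, no control of $V_j$ is used from the end of $\Move_j$ to the end of $\Move_{j+1}$.

\paragraph{The Clock Ring.}
Events $k$ and $k+K$ are the two flips of a neuron $c_k$, called a \emph{tap}. It turns on at the non-blank event of the pair, and off at the blank one. Suppose that a control is switched on by the event of $c_k$, and next switched off by that of $c_l$. Then we add the \emph{window} neuron $c_k\wedge\neg c_l$. Each control is the OR of its windows.

The \emph{witness} $\wit_k$ is an AND gate. Its literals say that every control switched by the event of $c_k$ has its new value. For a starred event of $\Test_j$ it also has the literal $\full_j$.

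Stage $k$ of the ring leads from $c_k$ to $c_{k+1}$, with indices modulo $K$:
\begin{itemize}
\item A delay line with delay $D_k$ leads from $c_k$ to a neuron $r_k$. The neuron $q_k$ is the lazy C-gate of $r_k$. A second delay line leads from $q_k$ to a neuron $r'_k$.
\item The \emph{comparator} $z_k$ fires iff $3r_k+2r'_k+2z_k-\wit_k\ge3$. It acts as the C-gate of $r_k$ and $r'_k$, with one exception: it turns on \emph{early} if it sees $r_k=1$ and $r'_k=\wit_k=0$.
\item The tap $c_{k+1}$ is the lazy C-gate of $z_k$ and $r'_k$. Both literals are negated if the script flips $c_{k+1}$ in the direction opposite to the preceding flip of $c_k$.
\end{itemize}
Let $G_k=D_k+\ell(r_k,z_k)$. Let $m_k>G_k$ be the largest total delay of a path from $c_k$ to $c_{k+1}$ whose inner neurons are among $r_k,q_k,r'_k,z_k$, where lines count with their delays.

\paragraph{The Alarms.}
Every stage has an alarm neuron $z_k\wedge c_k\wedge\neg q_k$. Every $v$ has an alarm neuron $\out_v\wedge c^*$, where $c^*$ is the tap of the first non-blank event of $\Move_2$. This tap is on throughout $\Chk_1$ and off throughout $\Move_1$.

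\subsection{Analysis}

We say that $\M$ is \emph{at rest} if the taps have the values that precede the first event of the script, $q_k=c_k$ for all $k$, and no lazy gate has flipped for $100L$ rounds. A \emph{run} is an execution from rest, with arbitrary contents of the layers and arbitrary coin values. A \emph{gap} of stage $k$ is the time from a flip of $c_k$ to the next flip of $c_{k+1}$.

\begin{claim}\label{clm:ring}
In every run the taps flip in the order of the script. Each gap of stage $k$ is longer than $G_k$, and consists of $O(L)$ rounds and two waits for coins.
\end{claim}
\begin{proof}
Consider the paths $c_k\to r_k\to q_k\to r'_k\to c_{k+1}$ and $r_k\to z_k\to c_{k+1}$. We maintain that when $c_k$ flips, its previous value has been delivered along both paths. The comparator moves only to the value that it sees on $r_k$. It does so, at the latest, when it sees this value on $r'_k$ as well. Hence the new value travels along both paths, and flips every neuron on them once. The tap $c_{k+1}$ can flip only after both arrivals, which restores the invariant. In the meantime no other tap is enabled.
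\end{proof}

We now list three conditions on the latencies and the line delays. If all of them hold, we call $\M$ \emph{certified}.
\begin{itemize}
\item[(C1)] If the event of $c_k$ switches a control $h$ through a window $o$, then the path $c_k\to o\to h\to\wit_k\to z_k$ has total latency at most $G_k$.
\item[(C2)] If the event of $c_k$ is starred, then every edge that it measures has latency at most $G_k$.
\end{itemize}
The third condition uses the following claim.

\begin{claim}\label{clm:controls}
Assume (C1). In every run the controls follow the script. Each switch takes place a fixed number of rounds, less than $G_k$, after its event. If the event of $c_k$ is not starred, then all gaps of stage $k$, in both directions, are at least $m_k$, and suitable coin values make them equal to $m_k$.
\end{claim}
\begin{proof}
By (C1) and Claim~\ref{clm:ring}, a flip of $c_k$ in either direction reaches its windows before the next event. So every window sees its two taps in the scripted order, and the first two assertions follow. If the event is not starred, then by (C1) the comparator sees $\wit_k=1$ no later than it sees $r_k=1$. It keeps seeing it at least until the next event. Hence $z_k$ is never early, and the stage is an acyclic network of delay lines and C-gates. A flip crosses it in at least $m_k$ rounds, with equality if neither lazy gate waits.
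\end{proof}

Assume (C1) and fix a bracket. For $i=2,\dots,5$, let $\tau_i$ be the round of $e_i$, let $\tau_i+\alpha_i$ be the round of its switch, and let $\mu_i>\alpha_i$ be the value $m_k$ of its stage. Then $\zero_{V_1}$ fires during $[\tau_2+\alpha_2,\tau_5+\alpha_5)$, and $\shw$ fires during $[\tau_3+\alpha_3,\tau_4+\alpha_4)$. Let $u$ be the copy of $v$ in $V_1$, and put
\[
\kappa_v=\ell(\shw,\out_v)-\ell(u,\out_v),\qquad \delta_v=\kappa_v-\ell(\zero_{V_1},u).
\]
A spike of $\shw$ in round $s$ triggers $\out_v$ iff $u$ fires in round $s+\kappa_v$. This cannot happen if $\zero_{V_1}$ fires in round $s+\delta_v$.
\begin{itemize}
\item[(C3)] For every bracket and every $v$, \ $-(\mu_2+\alpha_3-\alpha_2)\le\delta_v\le\mu_4+\alpha_5-\alpha_4$.
\end{itemize}
Equivalently, when the gaps are minimal, the interval of $\shw$ shifted by $\delta_v$ lies inside the interval of $\zero_{V_1}$. This containment persists for larger gaps.

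\begin{lemma}[Correctness]\label{lem:correct}
If $\M$ is certified, then in every run the neurons $\out_v$ simulate $\Ns$, with one phase per cycle of the script and with offsets $\ell(\shw,\out_v)$.
\end{lemma}
\begin{proof}
A $\Pause_j$ uses the same stages as the opposite $\Test_j$. By (C2) and Claim~\ref{clm:ring}, it lasts at least as long as the latency of any control edge or data edge into $V_j$. By Claim~\ref{clm:controls}, no control fires during it.

Suppose that $V_{j-1}$ is constant during $\Move_j$. After the first pause, all old control spikes have reached $V_j$, and every neuron of $V_j$ sees the present contents of $V_{j-1}$. After the second pause, the $\zero$ spikes have all arrived and $V_j$ is silent. After the third, the $\eval_j$ spikes have all arrived, and every $v\in V_j$ holds $[S_v\ge\theta_v]$. The layer then sees no control spike until $\Move_{j+1}$ ends, so it is constant during $\Move_{j+1}$. The supposition holds for the first $\Move_1$, because the run starts at rest. By induction, the successive blocks $\Move_1$ load $V_1$ with consecutive states of $\Ns$.

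It remains to check the outputs. By (C3) and Claim~\ref{clm:controls}, the spikes of $\shw$ in the brackets trigger no $\out_v$. Condition (C3) also gives
\[
-(\mu_2+\mu_3)\le\kappa_v\le\mu_4+\mu_5+\ell(\zero_{V_1},u).
\]
The $\Pause_1$ opposite this bracket contains gaps of lengths at least $\mu_2,\dots,\mu_5$. By (C2) it contains a further gap of length at least $\ell(\zero_{V_1},u)$. So every $\Pause_1$ lasts at least $|\kappa_v|$ rounds. In $\Move_1$, the pair $\langle\shw\rangle$ lies between two such pauses, and $V_1$ holds the new state throughout both. Thus these spikes trigger $\out_v$ iff $v$ fires in that state.
\end{proof}

A \emph{short pattern} is a choice of the values of all coins for $O(L)$ rounds, with $O(1)$ spikes in total.

\begin{lemma}[Detection]\label{lem:detect}
If $\M$ is not certified, then some short pattern leads from rest to an alarm.
\end{lemma}
\begin{proof}
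We can run the script slowly up to any event, by releasing the lazy gates one at a time and waiting $100L$ rounds after each. Everything then settles between events.

Suppose that (C1) or (C2) fails for $c_k$. Run slowly until $c_k$ turns on, and then keep all coins silent. After $G_k$ rounds the comparator sees $r_k=1$. It still sees $\wit_k=0$, because one literal of the witness is late. For (C2) this follows from Observation~\ref{obs:measure}. So $z_k$ turns on and stays on, while $c_k=1$ and $q_k=0$. The alarm of the stage fires.

Otherwise (C1) holds, and (C3) fails for some bracket and some $v$. Run slowly until $e_2$, perform $e_3,e_4,e_5$ with minimal gaps, and then keep all coins silent. Some spike of $\shw$ occurs in a round $s$ such that $\zero_{V_1}$ is silent in round $s+\delta_v$. The controls $O(V_1)$ have long been on, and they stay on. Hence $u$ fires in round $s+\kappa_v$, and $\out_v$ fires. The tap $c^*$ has also long been on and stays on, so the alarm of $v$ fires.
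\end{proof}

\begin{lemma}[Slow Lines]\label{lem:slow}
Let $\lambda$ be the largest latency in $\M$. If every line has delay at least $10\lambda$, then no run raises an alarm, and $\M$ is certified.
\end{lemma}
\begin{proof}
Events are more than $10\lambda$ rounds apart. The effects of an event on the controls, layers, outputs and witnesses have been delivered after $7\lambda$ rounds. The longest route is from the tap through a window, a control, $V_{j-1}$, $V_j$, $\full_j$ and a witness to a comparator. By induction, all these neurons settle between events. By Observation~\ref{obs:measure}, $z_k$ then sees $\wit_k=1$ before it sees $r_k=1$, and so it is never early.

It follows that $z_k$ turns on at least $10\lambda$ rounds after $q_k$ does. Also, $q_k$ turns off at least $10\lambda$ rounds after $c_k$ does, and $c_k$ turns on again at least $10\lambda$ rounds after $z_k$ turns off. The alarm of the stage sees each of these pairs in order, and never fires. The neurons $\out_v$ are silent in the brackets, and in $\Move_1$ their alarms see $c^*=0$. The last assertion now follows from Lemma~\ref{lem:detect}.
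\end{proof}

\section{The Latency-Oblivious Synchronizer}

\paragraph{Turning a Copy into a Delay Line.}
Partition the neurons of $\M$ into $O(1)$ \emph{classes}: the groups, the input relays, the neurons $\out_v$, their alarms, and singletons for all other neurons. All weights are integers, and the construction has three properties.
\begin{itemize}
\item The only edges inside a class are self-loops.
\item All edges from one class to another have the same sign.
\item If $v$ has several incoming edges from one class, then their total absolute weight is at most $w(v,v)+1$. (This case arises only for $V_1$ and for the gates $\full_j$.)
\end{itemize}

\begin{lemma}\label{lem:line}
Let $A\neq A'$ be classes with an edge from $A$ to $A'$. By changing thresholds, and adding an entry neuron and an exit neuron with their edges, we can turn a copy of $\M$ into a delay line. Its delay is at most $3L$, and at least the latency of every edge from $A$ to $A'$.
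\end{lemma}
\begin{proof}
Silence all neurons outside $A\cup A'$ by raising their thresholds. Give every neuron of $A$ an edge of overwhelming weight from the entry. Choose its sign and the threshold so that the neuron copies the entry if the edges from $A$ to $A'$ are positive, and negates the entry otherwise. In both cases the activity of these edges follows the entry.

Let $v\in A'$, and let $W$ be its total absolute weight from $A$. Note that $v$ is not a relay of an input or a coin. Add an edge of weight $P=\max\{0,w(v,v)+1-W\}$ from the entry to $v$. Set the threshold so that $v$ fires iff its active weight from $A$ and the entry, plus the contribution of its self-loop, is at least $W+P$. Then $v$ turns on iff all these edges are active. It turns off iff none is active: either $W+P=w(v,v)+1$, or $v$ has a single such edge, which outweighs the self-loop. So $v$ acts as a C-gate.

Let the exit be the C-gate of $A'$. We obtain an acyclic network of C-gates of depth three. It is a delay line, and its delay is the length of its longest path from the entry to the exit.
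\end{proof}

\paragraph{Description of the Synchronizer.}
Take $20K+1$ copies of $\M$, each with its own coins. A \emph{plan} selects one copy as the \emph{worker}, and a pair $(A,A')$ as in Lemma~\ref{lem:line} for every other copy. Under the plan, each of the $2K$ lines of the worker consists of ten of the other copies in series. With the eleven connecting edges, its delay is at most $41L$. There are $O(1)$ plans. The network $\Na$ also has the following modules.
\begin{itemize}
\item A \emph{register} of $O(1)$ latches. Every value of the register encodes a plan, and every plan is encoded by some value.
\item A \emph{decoder} for every value, which is an AND of literals of the register. The threshold changes of the plan are made by edges from the decoder. Each decoder has its own entry and exit neurons, which are silent unless they see it fire. Once the register has been constant for $10L$ rounds, the copies therefore obey the firing rules of its plan.
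\item For every non-input neuron $v$ of $\Ns$, the neuron $v$ itself, which relays $\out_v$ of the worker. Similarly, a neuron $\alarm$ computes the OR of the alarms of the worker. Each of these is an OR of one gate per copy, and this gate is enabled when the decoders name the copy as the worker.
\item For every latch $\rho$, two gates $\mathsf{set}$ and $\mathsf{reset}$. Each is the AND of $\alarm$ and a private coin. The latch fires iff $\rho+\mathsf{set}-\mathsf{reset}\ge1$.
\end{itemize}
In total there are $O(n)$ threshold gates and $O(1)$ coins. The construction does not refer to $L$.

\paragraph{Proof of Thm.~\ref{thm:main}.}
By Observation~\ref{obs:signed} it is enough to analyze the signed network, and to count the first $O(L)$ rounds as downtime. Every coin has one outgoing edge. We index its values by the round in which they arrive, so that after these first rounds they are independent of the past.

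Call the network \emph{ready} if the register has been constant for $200L$ rounds and the worker is at rest. In that case $\alarm$ has been silent for more than $10L$ rounds, so no write to the register is under way. An \emph{epoch} starts as soon as the network is ready and the worker, with its current lines, is certified. It ends when $\alarm$ next fires.

The register is constant during an epoch. By Lemma~\ref{lem:correct}, the network simulates $\Ns$ in it. The offset of $v$ is the total latency of the three positive edges from $\shw$ to $v$. A phase has $2K$ gaps, so Claim~\ref{clm:ring} gives item (2).

Define a plan $\gamma^*$ as follows. Its worker is a copy whose largest latency $\lambda$ is smallest. Every other copy uses the pair of classes of its slowest edge between distinct neurons, which has latency at least $\lambda$. By Lemma~\ref{lem:line}, every line has delay at least $10\lambda$. By Lemma~\ref{lem:slow}, the worker is certified, and an epoch with plan $\gamma^*$ never ends.

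We use two kinds of short patterns.

\emph{Cleaning.} From any moment, a short pattern makes the network ready. First keep all coins silent for $200L$ rounds. The register freezes, the lazy gates of the worker freeze, and its lines settle. Then for $k=1,\dots,K$, let $q_k$ copy $r_k$, and if $k<K$ let $c_{k+1}$ follow its two literals. Wait $100L$ rounds after each step. Every step is possible with at most one coin spike, since $z_k$ settles to $c_k$ once $q_k=c_k$. The taps now have the values that follow event $K$ or event $2K$. In the first case, perform $K$ more events slowly. Finally wait $200L$ rounds. The coins of the register stay silent throughout.

\emph{Writing.} Suppose that $\alarm$ fires in round $\tau$ and no earlier write is under way. For every latch, let one coin spike meet this alarm spike at the appropriate gate, $\mathsf{set}$ or $\mathsf{reset}$. By round $\tau+2L$ the register encodes $\gamma^*$. The network is not ready in the meantime.

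These patterns give two facts.
\begin{itemize}
\item[(i)] From any round of downtime, a short pattern leads to the start of an epoch. Clean first. If the worker is not certified, raise an alarm by Lemma~\ref{lem:detect}, write $\gamma^*$, and clean again.
\item[(ii)] From the end of any epoch, a short pattern makes the next epoch infinite. Write $\gamma^*$ using the alarm spike that ended the epoch, and then clean.
\end{itemize}
Each of these patterns lasts at most $T=O(L)$ rounds. Given the past, it occurs with probability at least
\[
\varepsilon=p^{O(1)}(1-p)^{O(L)}\ge p^{O(1)}\,2^{-O(pL)} .
\]
By (i), every stretch of downtime has conditional expected length at most $T/\varepsilon$. By (ii), the expected number of stretches is at most $1+1/\varepsilon$. So the expected total downtime is $O(L/\varepsilon^2)$, which is item (3). In particular, with probability one there are finitely many stretches and each is finite. The last epoch is then infinite, which completes item (1). \qed

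\end{document}
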